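\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Reg}{Reg}

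\title{Sparse drift estimation at any fixed sampling step for high-dimensional diffusions with bounded local interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drift estimation for a $d$-dimensional diffusion with unit noise, observed along one trajectory at a fixed step $\Delta$ up to time $T$. The drift is the sum of a known, sparse and stable linear part and an unknown, smooth and bounded interaction. Each component of the interaction depends on a bounded number of unknown coordinates. We show that in this class the step need not be small. For a non-degenerate parametrization with $p$ parameters, of which $s$ are non-zero and boundedly many per component, we construct an estimator with $l_2$ error $O(\sqrt{s\ln(p)/T})$ as soon as $T\gtrsim\ln p$. In general this rate cannot be improved even from a continuous record. Without a parametric model, $T\gtrsim\ln d$ suffices to recover the directed interaction graph if its edge strengths are bounded below. We assume neither reversibility, nor monotonicity of the drift, nor a bound on the mixing time. The estimators run in randomized polynomial time. The constants and the degree of the polynomial depend on an upper bound for $\Delta$ and on the structural bounds, but not on $d$, $p$, $s$ or $T$. The constants necessarily grow rapidly with the size of the interaction, and the result fails if boundedness is replaced by linear growth.
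\end{abstract}

\tableofcontents

\section{Introduction}

Large systems of interacting noisy units, such as neurons, genes or financial institutions, are commonly modelled by stochastic differential equations whose drift encodes a sparse network. When the whole trajectory on $[0,T]$ is available, penalized likelihood methods estimate $s$ non-zero parameters out of $p$ at rates of the form $\sqrt{s\ln(p)/T}$. See \cite{BIM,GM,DS} for Ornstein--Uhlenbeck (OU) processes and \cite{CMP} for general drifts. In practice the system is recorded at a step $\Delta$ set by the measuring device.

Amorino, Pina and Podolskij \cite{APP} asked when discrete observations yield the same rate as a continuous record. For the Lasso based on the Euler contrast, they showed that the discretization error is negligible when $s^2dT\Delta\to0$ for monotone drifts that are linear in the parameter, and when $d^4T\Delta\to0$ for OU processes. Dexheimer and Jeszka \cite{DJ} weakened the condition to $sT\Delta^2\to0$ for L\'evy-driven OU processes. Higher-order contrasts in the style of \cite{Kes}, suggested in \cite{APP}, would still require $\Delta\to0$.

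This leaves open whether a small step is needed by the problem or only by the method. There is a classical reason to expect the former. A rotation by a full turn per step is invisible in the data, so that two OU processes may have the same transition law \cite{Phi}. This is called aliasing. The fixed-step literature works in fixed dimension, and it typically either assumes identifiability \cite{BS} or obtains it from reversibility \cite{HS,GHR,Nic}. The invariant law identifies some non-reversible drifts, for instance when the graph is known and has no two-cycles and the density satisfies a concavity condition \cite{SD}. In general, however, it may carry no information on the parameter. High dimension adds a further difficulty: after a time $\Delta$, a coordinate depends on all its ancestors in the network, so the transition law is not sparse.

We consider the equation
\begin{equation}\label{model}
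dX_t=-\big(AX_t+g_0(X_t)\big)\,dt+dW_t,\qquad t\ge0,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $A$ is a known sparse stable matrix. The unknown interaction $g_0$ is smooth and bounded, and each of its components depends on at most $K$ unknown coordinates. We observe $X_0,X_\Delta,X_{2\Delta},\dots$ up to time $T$. Our main finding is that in this class \emph{sampling does not affect the rate, whatever the step}. If $g_0=g_{\theta_0}$ for a non-degenerate parametrization with at most $K$ active parameters per component, then for every $\bD<\infty$ and all $\Delta\le\bD$ we obtain
\[
\|\wh\theta-\theta_0\|_\infty\lesssim\sqrt{\frac{\ln p}{T}},\qquad
\|\wh\theta-\theta_0\|_2\lesssim\sqrt{\frac{s\ln p}{T}}
\]
with high probability, once $T\gtrsim\ln p$. The constants depend on $\bD$ and the structural bounds only. The interaction may be non-gradient, of higher order, nonlinear in the parameter and much stronger than the linear part. The system may turn many times between two observations. To our knowledge, this is the first result that gives the continuous-record rate at an arbitrary fixed step for general non-reversible networks of this type.

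The proof starts from the fact that a generator commutes with its transition operator, which Hansen and Scheinkman \cite{HS} used to derive moment conditions. If $g$ is a pilot guess, the commutator of its generator with the true transition operator is linear in the defect $v=g_0-g$. Our main step is an approximate inversion of this linear map, uniformly in the dimension. We apply the commutator to a test function concentrated around a distant point $y$, and show that at a starting point $x$ it returns
\[
\big\langle\ell,\,e^{-\Delta A}v(x)-v(y)\big\rangle
\]
for a prescribed direction $\ell$, up to an arbitrarily small fraction of the size of $v$. We can therefore halve the error of any pilot, and iteration gives the parametric rate. Since each round only has to gain a constant factor, the distance to $y$ does not grow with $d$ or $T$.

Several ingredients come from elsewhere. Exponential test functions with a large parameter are a standard device in inverse problems \cite{SU}, and we analyse ours by integration by parts on Wiener space, as in \cite{Bis}. The locality estimate is of Lieb--Robinson type \cite{LR}. Our rule for selecting coordinates adapts Lepski's method \cite{Lep} and the neighbourhood tests of \cite{BMS}. Comparing data with simulations from a pilot is the idea of indirect inference \cite{GMR}, and repeated halving of a residual is used for quantum Hamiltonians in \cite{BLMT}.

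The result concerns what is statistically possible. Our estimator is not the Lasso, and its constants are far too large for practical use. Some of this is unavoidable: Theorem \ref{th:lower} gives two drifts with the same invariant law that can only be told apart through rare large excursions.

The remainder of this section contains the notation and the assumptions. Section \ref{s:main} states the main results and Section \ref{s:probe} the inequalities behind them. The estimator is constructed in Section \ref{s:est}. Section \ref{s:outlook} discusses open questions, and Section \ref{s:proofs} contains the remaining proofs.

\subsection{Notation}

We write $x^j$ for the coordinates of $x\in\R^d$, $e_j$ for the basis vectors, $\|x\|_q$ for the $l_q$ norms and $\|x\|_0$ for the size of $\supp x$. The transpose of a matrix $E$ is $E^\star$, and $\row{E}:=\max_i\sum_j|E_{ij}|$ is its operator norm on $l_\infty$. For $F:\R^d\to\R$ and $g:\R^d\to\R^d$ we set
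\[
|F|_4:=\max_{|\nu|\le4}\ \sup_{x\in\R^d}|\partial^\nu F(x)|,\qquad \|g\|:=\max_{1\le i\le d}|g^i|_4 .
\]
Throughout, we fix an integer $K\ge1$ and numbers $B\ge1$ and $\bD\ge2$, all arbitrarily large. Let $\cG$ be the class of $C^4$ vector fields $g$ with $\|g\|\le B$ such that each $g^i$ depends on at most $K$ coordinates. For $g\in\cG$, let
\[
L_gF(x):=\frac12\sum_{j=1}^d\partial_j^2F(x)-\langle Ax+g(x),\nabla F(x)\rangle,
\]
and let $P^g$ be the transition operator over one step $\Delta$ of the corresponding diffusion. We abbreviate $P:=P^{g_0}$. For $p\ge d$ and $\epsilon\in(0,1/3)$ we put
\[
\lambda:=\sqrt{\ln(p/\epsilon)/T}.
\]
The constants $C,c>0$ may change from line to line. They never depend on $d,p,s,T,\epsilon$, and they depend on $A,g_0,g,\Delta$ only through $K,B,\bD$.

\subsection{Assumptions}

\begin{assumption}\label{A1}
The matrix $A$ is known and has at most $K$ non-zero entries in each row. Moreover, $\row{A}\le B$ and $\row{e^{-tA}}\le Be^{-t/B}$ for all $t\ge0$.
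\end{assumption}

\begin{assumption}\label{A2}
We have $g_0\in\cG$ and $0<\Delta\le\bD$. The initial value is deterministic and satisfies $\|X_0\|_\infty\le e^{T/(2B)}$.
\end{assumption}

\begin{remark}
Assumption \ref{A1} covers positive multiples of the identity and the identity plus the Laplacian of a graph of bounded degree. It also covers damped oscillators, even those in exact resonance with the sampling step. A coordinate may influence arbitrarily many others. The drift need not be monotone, and no bound on the mixing time is imposed. Stability of $A$ is used through the decomposition
\begin{equation}\label{decomp}
X_t=e^{-tA}X_0+G_t+Y_t,
\end{equation}
where
\[
G_t:=\int_0^te^{-(t-t')A}dW_{t'},\qquad Y_t:=-\int_0^te^{-(t-t')A}g_0(X_{t'})\,dt'.
\]
Each $G^j_t$ is centred Gaussian with variance at most $B^3/2$, and $\|Y_t\|_\infty\le B^3$. Random initial values independent of $W$ are handled by conditioning.
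\end{remark}

For the parametric results, let
\[
\mathcal U:=\{\vartheta\in[-1,1]^q:\|\vartheta\|_0\le K\},\qquad \theta=(\theta_1,\dots,\theta_d)\in\Theta:=\mathcal U^d,\qquad p:=dq,
\]
and let $g_\theta^i:=\varphi_i(\theta_i,\cdot)$ for known functions $\varphi_i$.

\begin{assumption}\label{A3}
We have $g_\theta\in\cG$ for all $\theta\in\Theta$, and $g_0=g_{\theta_0}$ for some $\theta_0\in\Theta$. There are $R\ge1$ and $\kappa>0$ such that, for all $i$ and $\vartheta,\vartheta'\in\mathcal U$,
\begin{align*}
|\varphi_i(\vartheta,\cdot)-\varphi_i(\vartheta',\cdot)|_4&\le B\|\vartheta-\vartheta'\|_\infty,\\
\sup_{\|x\|_\infty\le R}|\varphi_i(\vartheta,x)-\varphi_i(\vartheta',x)|&\ge\kappa\|\vartheta-\vartheta'\|_\infty .
\end{align*}
\end{assumption}

\begin{remark}
The last inequality says that different parameters give different drifts. It involves neither $\Delta$ nor the transition law, so identifiability from discrete data is not being assumed. In the linear model $\varphi_i(\vartheta,x)=\sum_j\vartheta^j\phi_{ij}(x)$, it follows from a lower bound on the $2K$-sparse eigenvalues of the Gram matrix of $(\phi_{ij})_j$ under the uniform law on the cube. Examples are the dictionaries $(\tanh x^j)_j$, $(\sin(x^j-x^i))_{j\neq i}$ and $(\sin x^j\sin x^l)_{j<l}$. Compactly supported interactions and nonlinear dependence on $\vartheta$ are also allowed.
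\end{remark}

\section{Main results}\label{s:main}

\subsection{Main results for general bounded interactions}

In Section \ref{s:est} we construct a map that takes the observations and a \emph{pilot} $g\in\cG$ and returns a corrected function $\wh g$. Our basic result is the following oracle inequality.

\begin{theorem}\label{th:oracle}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $R\ge1$ and $\eta\in(0,1)$. There is a constant $C=C(K,B,\bD,R,\eta)$ with the following property. Let $T\ge C\ln(p/\epsilon)$, and let $\cP\subset\cG$ be a deterministic set such that $\{g^i:g\in\cP\}$ has at most $(3pT)^K$ elements for each $i$. Then, with probability at least $1-\epsilon$, simultaneously for all $g\in\cP$,
\begin{equation}\label{oracle}
\sup_{\|x\|_\infty\le R}\|\wh g(x)-g_0(x)\|_\infty\le\eta\,\|g-g_0\|+C\sqrt{\frac{\ln(p/\epsilon)}{T}} .
\end{equation}
\end{theorem}

The proof is in Section \ref{ss:oracle}. Inequality \eqref{oracle} has no discretization term. Its bias is an arbitrarily small fraction of the error of the pilot. The trivial pilot already gives a nonparametric result.

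\begin{corollary}\label{cor:graph}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $R\ge1$ and $\delta\in(0,1)$. There is $C=C(K,B,\bD,R,\delta)$ such that, if $T\ge C\ln(d/\epsilon)$, then with probability at least $1-\epsilon$
\[
\sup_{\|x\|_\infty\le R}\|\wh g(x)-g_0(x)\|_\infty\le\delta .
\]
Suppose in addition that, whenever $g_0^i$ depends on $x^j$, there are $x,x'\in[-R,R]^d$ differing only in coordinate $j$ with $|g_0^i(x)-g_0^i(x')|>4\delta$. Then the directed graph of $g_0$ is recovered exactly on the same event.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:oracle} with $\cP=\{0\}$, $p=d$ and $\eta=\delta/(2B)$. Declare an edge $j\to i$ when changing $x^j$ within the cube can change $\wh g^i$ by more than $2\delta$.
\end{proof}

\subsection{Main results for the sparse parametric case}

Iterating \eqref{oracle} removes the bias and gives our main theorem.

\begin{theorem}\label{th:main}
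Let Assumptions \ref{A1}--\ref{A3} hold and let $s:=\|\theta_0\|_0$. There are a constant $C=C(K,B,\bD,R,\kappa)$ and an estimator $\wh\theta$, not depending on $s$, such that the following holds. If $T\ge C\ln(p/\epsilon)$, then with probability at least $1-\epsilon$ we have $\supp\wh\theta\subseteq\supp\theta_0$ and
\[
\|\wh\theta-\theta_0\|_\infty\le C\sqrt{\frac{\ln(p/\epsilon)}{T}} .
\]
On this event,
\[
\|\wh\theta-\theta_0\|_2\le C\sqrt{\frac{s\ln(p/\epsilon)}{T}},\qquad
\|\wh\theta-\theta_0\|_1\le Cs\sqrt{\frac{\ln(p/\epsilon)}{T}},
\]
and the two supports are equal if all non-zero entries of $\theta_0$ exceed $C\lambda$ in absolute value.
\end{theorem}

\begin{proof}
Let $\mathcal U_T:=\mathcal U\cap T^{-1}\Z^q$, which has at most $(3pT)^K$ elements, and let $\mathcal X:=[-R,R]^d\cap T^{-1}\Z^d$. We work on the event of Theorem \ref{th:oracle} for $\cP=\{g_\theta:\theta\in\mathcal U_T^d\}$ and $\eta=\kappa/(4B)\le1/4$.

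Start from $\theta^{(0)}=0$. Given $\theta^{(t)}$, compute $\wh g$ from the pilot $g_{\theta^{(t)}}$ and choose, for each $i$,
\[
\theta_i^{(t+1)}\in\operatorname*{argmin}_{\vartheta\in\mathcal U_T}\ \max_{x\in\mathcal X}|\varphi_i(\vartheta,x)-\wh g^i(x)| .
\]
Components of elements of $\cG$ are $KB$-Lipschitz for $\|\cdot\|_\infty$. We use Assumption \ref{A3}, and then compare the minimizer with the element of $\mathcal U_T$ obtained by rounding $\theta_{0,i}$ towards zero. This gives
\begin{align*}
\kappa\|\theta_i^{(t+1)}-\theta_{0,i}\|_\infty
&\le\max_{\mathcal X}|\varphi_i(\theta_i^{(t+1)},\cdot)-g_0^i|+\frac{2KB}{T}\\
&\le2\max_{\mathcal X}|\wh g^i-g_0^i|+\frac{(2K+1)B}{T}.
\end{align*}
Since $\|g_{\theta^{(t)}}-g_0\|\le B\|\theta^{(t)}-\theta_0\|_\infty$, inequality \eqref{oracle} yields
\[
\|\theta^{(t+1)}-\theta_0\|_\infty\le\tfrac12\|\theta^{(t)}-\theta_0\|_\infty+C\lambda .
\]
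After $\lceil\log_2T\rceil$ rounds the error is at most $C_1\lambda$. Define $\wh\theta$ by setting to zero all entries of the last iterate with absolute value at most $C_1\lambda$. Then $\supp\wh\theta\subseteq\supp\theta_0$ and $\|\wh\theta-\theta_0\|_\infty\le2C_1\lambda$. The other claims follow.
\end{proof}

For the running time, we count as one operation an arithmetic operation or elementary function on real numbers, a Gaussian draw, or an evaluation of $\varphi_i$. The coordinates on which $\varphi_i(\vartheta,\cdot)$ depends are taken to be known for each $\vartheta$.

\begin{proposition}\label{pr:time}
The estimators of Corollary \ref{cor:graph} (with $p=d$) and Theorem \ref{th:main} have randomized versions that use at most $(pT)^C$ operations and satisfy the same conclusions with probability at least $1-2\epsilon$. Here $C$ depends on the same quantities as in those statements.
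\end{proposition}

\subsection{Lower bounds}

The next result concerns the rate, the size of the constants and the role of boundedness. Part (iii) is the classical example of aliasing \cite{Phi}.

\begin{theorem}\label{th:lower}
Let $A=I$ and $X_0=0$.
\begin{itemize}
\item[(i)] Let $q=d\ge256$ and $\varphi_i(\vartheta,x)=\sum_j\vartheta^j\sin x^j$, so that Assumption \ref{A3} holds with $B=2K$, $R=2$ and $\kappa=1$. If $1\le s\le Kd$ and $T\ge\ln d$, then every estimator $\wt\theta$ based on $(X_t)_{t\le T}$ satisfies, with $c=c(K)$,
\[
\sup_{\theta\in\Theta,\ \|\theta\|_0\le s}\P_\theta\Big(\|\wt\theta-\theta\|_2\ge c\sqrt{s\ln(p)/T}\Big)\ge\frac14 .
\]
\item[(ii)] Let $d=K=2$ and $\Delta\ge1$. There are absolute constants $c,B_0$ such that, for every $B\ge B_0$, some $g\in\cG$ has the following properties. Each component satisfies $\sup_{\|x\|_\infty\le1}|g^i(x)|\ge1$. The models $g_0=0$ and $g_0=g$ have the same invariant law. The total variation distance between the laws of their discrete observations is at most $(1+T)e^{-cB^2}$.
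\item[(iii)] For $d=2$ and every $\Delta>0$ there is a non-zero linear $g$ such that $g_0=0$ and $g_0=g$ give the same law of the discrete observations.
\end{itemize}
\end{theorem}

By (i), the $l_2$ rate of Theorem \ref{th:main} cannot be improved under our assumptions. Part (ii), applied to the model $\varphi_i(\vartheta,\cdot)=\vartheta g^i$, shows that its constant must grow at least like $e^{cB^2}$ for any estimator. It also shows that the theorem cannot be obtained from the invariant law.

\section{The probing inequalities}\label{s:probe}

In this section $1\le\Delta\le\bD$. We fix a pilot $g\in\cG$ and write
\[
v:=g_0-g,\qquad D:=P-P^g .
\]

\subsection{Locality of the transition operator}

Let $\cN(l)$ consist of $l$ and the coordinates on which $(Ax)^l$, $g_0^l$ or $g^l$ depends. It has at most $k:=3K+1$ elements. For $S\subseteq\{1,\dots,d\}$, let $\cN(S):=\bigcup_{l\in S}\cN(l)$, and let $\cN^r(S)$ denote the iterates, with $\cN^0(S)=S$. Define the weights
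\[
\omega_j(S):=(4k^4)^{-\min\{r\,:\,j\in\cN^r(S)\}},
\]
with $\omega_j(S)=0$ if there is no such $r$. Since $|\cN^r(S)|\le|S|k^r$,
\begin{equation}\label{weights}
\sum_j\omega_j(S)\le\sum_j\omega_j(S)^{1/2}\le2|S|,\qquad
\sum_{j\notin\cN^r(S)}\omega_j(S)\le|S|(4k^3)^{-r}.
\end{equation}

\begin{lemma}\label{le:local}
Let $F$ depend only on the coordinates in $S$, with $|F|_4\le1$. Then, on $\R^d$, for all $j$ and $\nu\in\{1,2,3\}$,
\[
|\partial_jPF|\le C\omega_j(S),\qquad |DF|\le C\|v\|,\qquad |\partial_j^\nu DF|\le C\|v\|\,\omega_j(S),
\]
where $C=C(K,B,\bD,|S|)$.
\end{lemma}

\subsection{Inversion of the commutator}

Let $\Sigma:=\int_0^\Delta e^{-tA}e^{-tA^\star}dt$. Its entries are bounded by $B^3$. Take a direction $\ell\in\R^d$ with $\|\ell\|_1\le1$, a set $S\supseteq\supp\ell$, a number $\xi\ge1$ and a point $y$ with
\begin{equation}\label{ypoint}
\|y-\xi\Sigma\ell\|_\infty\le1 .
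\end{equation}
In particular $\|y\|_\infty\le B^3\xi+1$. The associated \emph{probe} is
\begin{equation}\label{probe}
f(z):=\exp\Big(\xi\langle\ell,z-y\rangle-2\xi\sum_{l\in S}\ln\cosh(z^l-y^l)\Big).
\end{equation}
It depends only on the coordinates in $S$. It is bounded, as is each of its derivatives, by constants depending on $\xi$, $|S|$ and the order of the derivative.

\begin{proposition}\label{pr:probe}
There is $C=C(K,B,\bD,R,|S|)$, independent of $\xi$, such that for $\|x\|_\infty\le R+1$ and $l\in S$,
\begin{align}
\big\|\xi^{-1}\nabla\ln Pf(x)-e^{-\Delta A^\star}\ell\big\|_1&\le C\xi^{-1/6},\label{pa}\\
\E_x\big[f(X_\Delta)\,|\tanh(X^l_\Delta-y^l)|\big]&\le C\xi^{-1/6}Pf(x),\label{pb}\\
Pf(x)&\ge e^{-C\xi^2}.\label{pc}
\end{align}
\end{proposition}

Thus paths weighted by $f(X_\Delta)$ end near $y$ in the coordinates of $S$, and to leading order the gradient of $\ln Pf$ does not depend on $g_0$. Lemma \ref{le:local} and Proposition \ref{pr:probe} are proved in Section \ref{ss:probe}. They are used through the following consequence.

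\begin{corollary}\label{cor:comm}
If $S\supseteq\cN(\supp\ell)$ and $\|x\|_\infty\le R+1$, then, with $C$ independent of $\xi$,
\[
\left|\frac{L_gDf(x)-DL_gf(x)}{\xi Pf(x)}-\big\langle\ell,e^{-\Delta A}v(x)-v(y)\big\rangle\right|\le C\xi^{-1/6}\|v\| .
\]
\end{corollary}

\begin{proof}
Kolmogorov's equations give $L_gP^gf=P^gL_gf$ and $L_{g_0}Pf=PL_{g_0}f$. Since $L_g=L_{g_0}+\langle v,\nabla\rangle$,
\[
L_gDf-DL_gf=L_gPf-PL_gf=\langle v,\nabla Pf\rangle-P\langle v,\nabla f\rangle .
\]
By \eqref{pa}, the first term divided by $\xi Pf(x)$ is within $C\xi^{-1/6}\|v\|$ of $\langle\ell,e^{-\Delta A}v(x)\rangle$. For the second term, note that
\[
\frac{\langle v,\nabla f\rangle(z)}{\xi f(z)}=\langle\ell,v(z)\rangle-2\sum_{l\in S}v^l(z)\tanh(z^l-y^l).
\]
The function $\langle\ell,v\rangle$ depends only on the coordinates in $S$, and both it and its first derivatives are bounded by $\|v\|$. As $\min(|t|,2)\le C|\tanh t|$, the right-hand side differs from $\langle\ell,v(y)\rangle$ by at most $C\|v\|\sum_{l\in S}|\tanh(z^l-y^l)|$. Now apply \eqref{pb}.
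\end{proof}

\section{Construction of the estimator}\label{s:est}

We keep every $\lceil1/\Delta\rceil$-th observation and discard those made before time $T/2$. From now on, $\Delta\in[1,\bD]$ denotes the new step and $t_0<\dots<t_n$ the retained times. For $T\ge8\bD$ we have $T/(4\bD)\le n\le T$.

\subsection{Selecting coordinates}

Let $(F_U)$ be a family of bounded functions on a common domain, indexed by the sets $U\subseteq\{1,\dots,d\}$ with $|U|\le2N$. Its \emph{selection at level $N$} is $F_{\wh U}$, where $\wh U$ minimizes
\[
\max_{U'\supseteq U,\ |U'|\le2N}\ \sup|F_{U'}-F_U|
\]
over all $U$ with $|U|\le N$.

\begin{lemma}\label{le:select}
Suppose that there are a function $\mu$ and a set $U_0$ with $|U_0|\le N$ such that $\sup|F_U-\mu|\le\delta$ whenever $U\supseteq U_0$ and $|U|\le2N$. Then $\sup|F_{\wh U}-\mu|\le3\delta$.
\end{lemma}

\begin{proof}
The criterion is at most $2\delta$ at $U_0$, and hence at $\wh U$. Compare $F_{\wh U}$ with $F_{\wh U\cup U_0}$.
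\end{proof}

\subsection{Estimating the commutator}\label{ss:comm}

Fix $m$ and $R$. Let $\mathcal L$ be a deterministic set of at most $d$ directions with $\|\ell\|_1\le1$ and $\|\ell\|_0\le m$. The construction has three tuning constants: $\xi\ge1$, $M\ge1$ and an integer $r$. We set
\begin{equation}\label{tuning}
N:=3mk^{r+2},\qquad w:=(4k^3)^{-r},\qquad\rho:=2^{-r/3}.
\end{equation}
Then $N\sqrt{Nw}=(3mk^2)^{3/2}\rho^3$. We always take $r$ so large that $Nw\le1/2$.

\emph{Regression.} For $|U|\le2N$ and $\|x\|_\infty\le R+2$, define the \emph{cell}
\[
Q_U(x):=\{z\in\R^d:\lfloor z^l/w\rfloor=\lfloor x^l/w\rfloor\text{ for all }l\in U\}.
\]
Given responses $a_1,\dots,a_n$, let $F_U(x)$ be the average of $a_u$ over those $u$ with $X_{t_{u-1}}\in Q_U(x)$, an empty average being zero. We write $\Reg[a_u]$ for the selection of this family at level $N$.

\emph{Test functions.} For each $\ell\in\mathcal L$ fix a point $y_\ell$ satisfying \eqref{ypoint}. For $S\supseteq\supp\ell$ with $|S|\le3mk$, let $f$ be the probe \eqref{probe}. The function $L_gf$ may grow linearly, so we replace it by the bounded function
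\[
f_g(z):=\frac12\sum_{l\in S}\partial_l^2f(z)-\sum_{l\in S}\Big(M\tanh\frac{(Az)^l}{M}+g^l(z)\Big)\partial_lf(z).
\]
We estimate $\mu_1:=Df$, $\mu_2:=Df_g$ and $\mu_3:=Pf$ by
\begin{align*}
\wh\mu_1&:=\Reg\big[f(X_{t_u})-P^gf(X_{t_{u-1}})\big],\\
\wh\mu_2&:=\Reg\big[f_g(X_{t_u})-P^gf_g(X_{t_{u-1}})\big],\\
\wh\mu_3&:=\Reg\big[f(X_{t_u})\big].
\end{align*}

\emph{The statistic.} Let $L_g^\rho$ be obtained from $L_g$ by replacing $\partial_j$ and $\partial_j^2$ with central differences of step $\rho$. For $\|x\|_\infty\le R$, put $\bar x:=(w\lfloor x^j/w\rfloor)_j$ and
\[
\wh\Gamma_{\ell,S}(x):=\frac{L_g^\rho\wh\mu_1(\bar x)-\wh\mu_2(\bar x)}{\xi\,\wh\mu_3(\bar x)},
\]
with the value zero if the denominator vanishes. Finally, let $\wh\Gamma_\ell$ be the selection at level $mk$ of the family $S'\mapsto\wh\Gamma_{\ell,\,S'\cup\supp\ell}$.

As in \cite{APP}, the error bound holds on an intersection of sets. Here there is a martingale set and a design set, and no set for the discretization error. For a cell $Q$ write
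\begin{align*}
n_Q&:=\sum_{u=1}^n\mathbf 1_Q(X_{t_{u-1}}),\\
\mathcal M_Q(F)&:=\frac1n\sum_{u=1}^n\mathbf 1_Q(X_{t_{u-1}})\big(F(X_{t_u})-PF(X_{t_{u-1}})\big).
\end{align*}
With $\alpha:=e^{-c_1N/w}$ and $\beta:=c_2\sqrt{N/w}$, define
\begin{align*}
\cT&:=\Big\{|\mathcal M_Q(f)|+|\mathcal M_Q(f_g)|\le c_3\lambda+\alpha w\|g-g_0\|\ \text{ for all }Q,\ \ell,\ S\text{ and }g\in\cP\Big\},\\
\cT'&:=\Big\{n_Q\ge\alpha n\text{ for all }Q,\ \text{ and }\ \sum_{u=1}^n\big(|X^j_{t_{u-1}}|-\beta\big)_+\le\alpha n\text{ for all }j\Big\}.
\end{align*}
In the next two propositions, Assumptions \ref{A1} and \ref{A2} hold and $\cP$ is as in Theorem \ref{th:oracle}.

\begin{proposition}\label{pr:sets}
There are $c_1,c_2$ depending only on $B,R$, and $c_3,C$ depending only on $K,B,\bD,R,m,\xi,M,r$, such that $\P(\cT\cap\cT')\ge1-\epsilon/2$ whenever $T\ge C\ln(p/\epsilon)$.
\end{proposition}

\begin{proposition}\label{pr:gamma}
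For every $\eta'\in(0,1)$ there are $\xi,M,r,C$, depending only on $K,B,\bD,R,m,\eta'$, such that the following holds. If $T\ge C\ln(p/\epsilon)$, then on $\cT\cap\cT'$, for all $g\in\cP$ and $\ell\in\mathcal L$,
\[
\sup_{\|x\|_\infty\le R}\big|\wh\Gamma_\ell(x)-\langle\ell,e^{-\Delta A}v(x)-v(y_\ell)\rangle\big|\le\eta'\|v\|+C\lambda .
\]
\end{proposition}

\subsection{Correcting the pilot}

Consider the matrices
\[
E_0:=(e^{-\Delta A}-I)^{-1}=-\sum_{j\ge0}e^{-j\Delta A},\qquad E_1:=e^{\Delta A}.
\]
By Assumption \ref{A1}, their row norms are at most $c_*-1$ for some $c_*=c_*(B,\bD)$. Put $\eta':=\eta/(11Bc_*^2)$. Truncating the geometric and exponential series gives polynomials $\wt E_0,\wt E_1$ in $A$, of bounded degree, with $\row{\wt E_\nu-E_\nu}\le\eta'$. Their rows have at most $m=m(K,B,\bD,\eta)$ non-zero entries. Let $\ell_{\nu,i}$ be the $i$-th row of $\wt E_\nu/c_*$, so that $\|\ell_{\nu,i}\|_1\le1$.

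We run Section \ref{ss:comm} twice, each time with the tuning constants of Proposition \ref{pr:gamma} for the accuracy $\eta'$. The first run uses the directions $\ell_{0,i}$ and the radius $1$. It produces statistics $\wh\Gamma_{0,i}$ and points $y_i:=y_{\ell_{0,i}}$ with $\|y_i\|_\infty\le R_1$, where $R_1=R_1(K,B,\bD,\eta)$. The second run uses the directions $\ell_{1,i}$ and the radius $\max(R,R_1)$, and produces statistics $\wh\Gamma_{1,i}$. We define
\begin{equation}\label{ghat}
\begin{aligned}
\wh V^i(x)&:=c_*\big(\wh\Gamma_{1,i}(x)-\wh\Gamma_{1,i}(0)\big),\\
\wh g^i(x)&:=g^i(x)+\wh V^i(x)+c_*\wh\Gamma_{0,i}(0)+c_*\langle\ell_{0,i},\wh V(y_i)\rangle .
\end{aligned}
\end{equation}
Here $\wh V(x)$ estimates $v(x)-v(0)$, and the last two terms together estimate $v^i(0)$.

\section{Conclusions and outlook}\label{s:outlook}

Suppose that the linear part of the drift is known, sparse and stable, and that the unknown part is smooth, bounded and local. We have shown that a fixed sampling step then changes only the constants in sparse estimation. The continuous-record rate and a logarithmic observation horizon are attained without reversibility or monotonicity. Exact aliasing, which occurs for unknown linear drifts, is replaced by a large constant.

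Our class does not contain all the models of \cite{APP}. It excludes an unknown OU matrix, for which Theorem \ref{th:lower}(iii) shows that some restriction is necessary. It also excludes non-local or unbounded dictionaries and known parts that are not linear up to a bounded term. When one parameter is shared by many components, we do not obtain the further gain in $d$ discussed in \cite{APP}.

Two quantitative questions remain. We have not determined the optimal dependence of the constants on $\bD$. We also do not know whether the degree of the polynomial running time can be made independent of $\bD$, for instance by a convex program.

\section{Proof of main results}\label{s:proofs}

We use two standard inequalities; see \cite{BLM}. By the Azuma--Hoeffding inequality, an average of $n$ martingale differences bounded by $a$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2/(2a^2)}$. By Gaussian concentration, an $a$-Lipschitz function of a Gaussian vector whose covariance has spectral norm at most $b$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2b)}$.

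\subsection{Proof of the oracle inequality}\label{ss:oracle}

\begin{proof}[Proof of Proposition \ref{pr:gamma}]
We work on $\cT\cap\cT'$. Fix $g\in\cP$, $\ell\in\mathcal L$ and $S\supseteq\cN(\supp\ell)$ with $|S|\le3mk$. In this proof, dependence of constants on $\xi$ and $M$ is shown by subscripts, and only the constant $C'$ may also depend on $r$.

The functions $f$ and $f_g$ depend only on the coordinates in $\cN(S)$, and $|f|_4+|f_g|_4\le C_{\xi,M}$. Put $\omega_j:=\omega_j(\cN(S))$ and $U_0:=\cN^{r+1}(S)$. Then $|U_0|\le N$, and by \eqref{weights},
\[
\sum_j\omega_j\le C,\qquad\sum_{j\notin U_0}\omega_j\le Cw .
\]

\emph{Step 1: regression.} Let $U\supseteq U_0$ with $|U|\le2N$, let $\|x\|_\infty\le R+2$, and put $Q=Q_U(x)$. For $z\in Q$ and $\nu=1,2$, Lemma \ref{le:local} gives
\[
|\mu_\nu(z)-\mu_\nu(x)|\le C_{\xi,M}\|v\|\Big(w+\sum_{j\notin U_0}\omega_j\,(|z^j|+R+2)\Big).
\]
The same bound holds for $\mu_3$ without the factor $\|v\|$. On $\cT'$, the average of $|X^j_{t_{u-1}}|$ over the observations in $Q$ is at most $\beta+\alpha n/n_Q\le\beta+1$. The average of the bracket over these observations is therefore at most $Cw(1+\beta)\le C\sqrt{Nw}$.

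Each response equals $\mu_\nu(X_{t_{u-1}})$ plus a martingale difference. On $\cT\cap\cT'$, the average of these differences over $Q$ is at most $c_3\lambda/\alpha+w\|v\|$ in absolute value. Recall that $\|v\|\le2B$. Lemma \ref{le:select} now gives, on the cube of radius $R+2$,
\begin{equation}\label{reg}
\begin{aligned}
|\wh\mu_1-\mu_1|+|\wh\mu_2-\mu_2|&\le C_{\xi,M}\sqrt{Nw}\,\|v\|+C'\lambda,\\
|\wh\mu_3-\mu_3|&\le C_{\xi,M}\sqrt{Nw}+C'\lambda .
\end{aligned}
\end{equation}

\emph{Step 2: differences.} Let $\|x\|_\infty\le R+1$, so that $\|Ax+g(x)\|_\infty\le C$. The function $\wh\mu_1$ depends only on a set $\wh U$ of at most $N$ coordinates. We compare $L_g^\rho\wh\mu_1(x)$ with $L_g\mu_1(x)$ one coordinate at a time.

If $j\notin\wh U\cup U_0$, the $j$-th term of the former vanishes, and that of the latter is at most $C_\xi\|v\|\omega_j$. For each of the at most $2N$ remaining coordinates, Taylor's formula and Lemma \ref{le:local} bound the difference by
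\[
C\rho^{-2}\sup|\wh\mu_1-\mu_1|+C_\xi\,\rho\,\|v\|\,\omega_j .
\]
We sum over $j$ and use \eqref{reg}, $N\sqrt{Nw}\le C\rho^3$ and $w\le\rho$. This yields
\begin{equation}\label{diff}
|L_g^\rho\wh\mu_1(x)-L_g\mu_1(x)|\le C_{\xi,M}\,\rho\,\|v\|+C'\lambda .
\end{equation}

\emph{Step 3: truncation.} We have $|M\tanh(t/M)-t|\le|t|^3/M^2$, and the derivative of this difference is at most $t^2/M^2$ in absolute value. Hence $F:=L_gf-f_g$ satisfies
\[
\|\nabla F(z)\|_1\le C_\xi M^{-2}\Big(1+\sum_{j\in\cN(S)}|z^j|^3\Big).
\]
We use \eqref{flow} and \eqref{interp} from the proof of Lemma \ref{le:local} below. The interpolating processes there also admit the decomposition \eqref{decomp}, so their coordinates have third moments at most $C$ when $\|x\|_\infty\le R+1$. We obtain
\begin{equation}\label{trunc}
|DL_gf(x)-\mu_2(x)|=|DF(x)|\le C_\xi M^{-2}\|v\| .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{pc}, $\mu_3\ge e^{-C\xi^2}$ on the cube of radius $R+1$. If $r$ is large in terms of $\xi,M$, and $\lambda$ is small in terms of $\xi,M,r$, then \eqref{reg} gives $\wh\mu_3\ge\mu_3/2$ there. Lemma \ref{le:local} also gives $|L_g\mu_1-\mu_2|\le C_{\xi,M}\|v\|$ on this cube. Finally, replacing $x$ by $\bar x$ changes $\langle\ell,e^{-\Delta A}v(x)\rangle$ by at most $Cw\|v\|$. Combining these facts with \eqref{reg}--\eqref{trunc} and Corollary \ref{cor:comm}, we get for $\|x\|_\infty\le R$
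\[
\big|\wh\Gamma_{\ell,S}(x)-\langle\ell,e^{-\Delta A}v(x)-v(y_\ell)\rangle\big|
\le\big(C\xi^{-1/6}+C_\xi M^{-2}+C_{\xi,M}\,\rho\big)\|v\|+C'\lambda .
\]
Choose first $\xi$, then $M$ and then $r$ so that the bracket is at most $\eta'/3$. The bound holds for every admissible $S\supseteq\cN(\supp\ell)$, and $|\cN(\supp\ell)|\le mk$. A second application of Lemma \ref{le:select} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
By Proposition \ref{pr:sets}, with probability at least $1-\epsilon$ the conclusion of Proposition \ref{pr:gamma} holds for both runs and all $g\in\cP$. Let $\delta:=\eta'\|v\|+C\lambda$ be the larger of the two error bounds.

Since $\row{\wt E_1e^{-\Delta A}-I}\le B\eta'$, for $\|x\|_\infty\le\max(R,R_1)$ we have
\[
\|\wh V(x)-(v(x)-v(0))\|_\infty\le2c_*\delta+2B\eta'\|v\|\le4Bc_*\delta .
\]
Since $\row{\wt E_0(e^{-\Delta A}-I)-I}\le2B\eta'$, we also have
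\[
\big|c_*\wh\Gamma_{0,i}(0)-v^i(0)+c_*\langle\ell_{0,i},v(y_i)-v(0)\rangle\big|\le c_*\delta+2B\eta'\|v\|\le3Bc_*\delta .
\]
Inserting both bounds into \eqref{ghat} gives
\[
|\wh g^i(x)-g_0^i(x)|\le\big(4Bc_*+3Bc_*+4Bc_*^2\big)\delta\le11Bc_*^2\,\delta,
\]
which is \eqref{oracle}.
\end{proof}

\subsection{Controlling the probabilities of the sets $\cT$ and $\cT'$}

We prove Proposition \ref{pr:sets} by showing that each set fails with probability at most $\epsilon/4$. The number of triples $(Q,\ell,S)$ is at most $(p/\epsilon)^C$.

\subsubsection{The martingale set $\cT$}

For a fixed cell and a fixed bounded function $F$, the Azuma--Hoeffding inequality gives
\[
\P\big(|\mathcal M_Q(F)|>t\sup|F|\big)\le2e^{-nt^2/8}.
\]
A union bound shows that, with probability at least $1-\epsilon/8$, we have $|\mathcal M_Q(f)|+|\mathcal M_Q(f_{g_0})|\le c_3\lambda$ for all $(Q,\ell,S)$.

The difference $f_g-f_{g_0}=\sum_{l\in S}v^l\partial_lf$ is bounded by $C\|v\|$ and involves at most $3mk$ components of $g$. As $g$ ranges over $\cP$, it therefore runs through at most $(3pT)^{3mkK}$ functions. A second union bound shows that, with probability at least $1-\epsilon/8$,
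\[
|\mathcal M_Q(f_g-f_{g_0})|\le C\|v\|\sqrt{\ln(pT/\epsilon)/T}
\]
for all $(Q,\ell,S)$ and all $g\in\cP$. The right-hand side is at most $\alpha w\|v\|$ when $T\ge C\ln(p/\epsilon)$ with $C$ large enough. \qed

\subsubsection{The design set $\cT'$}

Let $\tau:=w/(4B^2)$ and $X^-_u:=e^{-\tau A}X_{t_u-\tau}$ for $0\le u<n$. Variation of constants on $[t_u-\tau,t_u]$ gives
\begin{equation}\label{laststep}
\|X_{t_u}-X_u^--\zeta_u\|_\infty\le B^2\tau=w/4,
\end{equation}
where $\zeta_u$ is centred Gaussian and independent of the past $\mathcal F_{t_u-\tau}$. Since $\row{e^{-tA}-I}\le B^2t$, the covariance of $\zeta_u$ differs from $\tau I$ by at most $2B^2\tau^2$ in each entry. As $Nw\le1/2$, each principal block of size at most $2N$ has its eigenvalues in $[\tau/2,2\tau]$.

Fix $j$. By \eqref{decomp}, Assumption \ref{A2} and $t_0\ge T/2$, each of the sequences $(X_{t_u}^j)_u$ and $((X_u^-)^j)_u$ is within $B+B^3$ of a centred Gaussian sequence $(\gamma_u)_u$. By Assumption \ref{A1} and $\Delta\ge1$, we have $|\E\gamma_u\gamma_{u'}|\le B^3e^{-|u-u'|/B}$. The covariance matrix of $\gamma$ thus has spectral norm bounded in terms of $B$.

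Apply Gaussian concentration to $n^{-1/2}\|\gamma\|_2$. Outside an event of probability $de^{-cn}$, we obtain
\[
\frac1n\sum_u\big((X_u^-)^j\big)^2\le C_1\quad\text{for all }j,
\]
where $C_1=C_1(B)$. Then, for each $U$ with $|U|\le2N$, at least half of the indices $u$ satisfy
\begin{equation}\label{good}
\sum_{j\in U}\big((X_u^-)^j\big)^2\le4C_1N .
\end{equation}

Let $Q$ be a cell on the coordinates $U$. By \eqref{laststep}, $X_{t_u}\in Q$ as soon as the $U$-coordinates of $X_u^-+\zeta_u$ lie in the concentric open cube of side $w/2$. Bounding the Gaussian density from below, we see that \eqref{good} implies
\[
\P\big(X_{t_u}\in Q\mid\mathcal F_{t_u-\tau}\big)\ge(w/2)^{2N}(4\pi)^{-N}e^{-C_2N/\tau},
\]
with $C_2=C_2(B,R)$. This is at least $4\alpha$ for a suitable $c_1=c_1(B,R)$. The conditional probabilities therefore sum to at least $2\alpha n$. We apply the Azuma--Hoeffding inequality to the martingale differences $\mathbf 1_Q(X_{t_u})-\P(X_{t_u}\in Q\mid\mathcal F_{t_u-\tau})$. It gives $n_Q\ge\alpha n$ outside a further event of probability $2e^{-\alpha^2n/2}$.

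Finally, let $\gamma$ be the Gaussian sequence attached to $(X^j_{t_u})_u$. By the Gaussian tail bound, we can choose $c_2=c_2(B,R)$ so that $\E(|\gamma_u|+B+B^3-\beta)_+\le\alpha/2$. The average of these positive parts is an $n^{-1/2}$-Lipschitz function of $\gamma$. It exceeds $\alpha$ with probability at most $e^{-c\alpha^2n}$.

Summing over $j$ and $Q$, the set $\cT'$ fails with probability at most $(p/\epsilon)^Ce^{-c\alpha^2n}$. This is at most $\epsilon/4$ when $T\ge C\ln(p/\epsilon)$ with $C$ large enough. \qed

\subsection{Proof of the probing inequalities}\label{ss:probe}

\begin{proof}[Proof of Lemma \ref{le:local}]
For $\sigma\in[0,1]$ let $b_\sigma(x):=Ax+g(x)+\sigma v(x)$. Let $X^\sigma$ solve $dX^\sigma=-b_\sigma(X^\sigma)dt+dW$ with $X_0^\sigma=x$. The noise is additive, so $X^\sigma-W$ solves an ordinary differential equation, and $X^\sigma_t$ is pathwise $C^4$ in $(x,\sigma)$. Write $\partial_j=\partial/\partial x^j$. We claim that, for $t\le\bD$ and $\nu=1,2,3$,
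\begin{equation}\label{flow}
\begin{gathered}
|\partial_j^\nu(X_t^\sigma)^l|\le C\omega_j(\{l\}),\qquad
|\partial_\sigma(X_t^\sigma)^l|\le C\|v\|,\\
|\partial_\sigma\partial_j^\nu(X_t^\sigma)^l|\le C\|v\|\,\omega_j(\{l\}).
\end{gathered}
\end{equation}
If $\omega_j(\{l\})=0$, then coordinate $l$ belongs to a closed subsystem that does not contain $j$, and its derivatives in $x^j$ vanish. Moreover, $\omega_j(\{l'\})\le4k^4\omega_j(\{l\})$ for $l'\in\cN(l)$. Hence the Jacobian $\nabla b_\sigma$ has norm at most $C$ both for $\|\cdot\|_\infty$ and for the weighted norm $\max_l|V^l|/\omega_j(\{l\})$, taken on vectors that vanish where the weight does.

Each derivative $V$ in \eqref{flow} solves
\[
\dot V=-\nabla b_\sigma(X^\sigma)V+\Psi,
\]
with $V_0=e_j$ for $V=\partial_jX^\sigma$ and $V_0=0$ otherwise. By the chain rule, $\Psi^l$ is a sum of boundedly many products. Each product consists of a bounded derivative of $b_\sigma^l$ or $v^l$, of order at most four, and of lower-order derivatives of coordinates in $\cN(l)$. If $V$ involves $\partial_j$, so does at least one of the latter factors. If $V$ involves $\partial_\sigma$, then one factor either comes from $v^l$ or is a $\sigma$-derivative. Induction on the order and Gronwall's lemma in the appropriate norm prove \eqref{flow}.

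For $F\in C^1$ with a gradient of polynomial growth,
\begin{equation}\label{interp}
DF(x)=\int_0^1\E\big\langle\nabla F(X_\Delta^\sigma),\partial_\sigma X_\Delta^\sigma\big\rangle\,d\sigma .
\end{equation}
Differentiate \eqref{interp} and $PF(x)=\E F(X^1_\Delta)$ under the expectation, where $X^1$ is the process with $\sigma=1$. The lemma follows from \eqref{flow}, because $\omega_j(\{l\})\le\omega_j(S)$ for $l\in S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:probe}]
Let $X$ solve \eqref{model} on $[0,\Delta]$ with $X_0=x$, and put $Z:=X_\Delta-y$. By \eqref{decomp}, $\E|Z^l|\le C\xi$. Jensen's inequality gives
\[
\ln Pf(x)\ge-3\xi\sum_{l\in S}\E|Z^l|\ge-C\xi^2,
\]
which is \eqref{pc}.

\emph{Step 1: change of measure.} By \eqref{decomp},
\begin{equation}\label{factor}
f(X_\Delta)=\exp\big(\xi\langle\ell,e^{-\Delta A}x-y\rangle+\xi\langle\ell,G_\Delta\rangle+\xi H\big),
\end{equation}
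where
\[
H:=\langle\ell,Y_\Delta\rangle-2\sum_{l\in S}\ln\cosh Z^l .
\]
Let $\wt\P$ and $\Q$ be the probability measures whose densities with respect to $\P$ are proportional to $e^{\xi\langle\ell,G_\Delta\rangle}$ and to $f(X_\Delta)$, respectively. By the Cameron--Martin theorem,
\[
\wt W_t:=W_t-\xi\int_0^te^{-(\Delta-t')A^\star}\ell\,dt'
\]
is a Brownian motion under $\wt\P$. Under this measure, $G_\Delta$ is Gaussian with mean $\xi\Sigma\ell$ and covariance $\Sigma$. By \eqref{ypoint}, $\wt\E|Z^l|\le C$, and so $\wt\E H\ge-C$. We also have $H\le B^3$. Jensen's inequality now yields
\begin{equation}\label{density}
\frac{d\Q}{d\wt\P}=\frac{e^{\xi H}}{\wt\E e^{\xi H}}\le e^{C\xi}.
\end{equation}
The exponent is of order $\xi$ rather than $\xi^2$ because $g_0$ is bounded.

\emph{Step 2: integration by parts.} Put $\tau:=\xi^{-1/3}\le\Delta$. Let $\mathcal I\subseteq[0,\Delta]$ be an interval of length $\tau$, and let $h:=\tau^{-1}\mathbf 1_{\mathcal I}\,e_j$. Denote by $\partial_h$ the derivative along the shift of $W$ by $\int_0^\cdot h$. The variation $V:=\partial_hX$ solves
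\[
\dot V_t=-(A+\nabla g_0(X_t))V_t+h_t,\qquad V_0=0,
\]
so that $\sup_t\|V_t\|_\infty\le C$. By the chain rule,
\begin{equation}\label{dH}
\partial_hH=-\int_0^\Delta\big\langle\ell,e^{-(\Delta-t)A}\nabla g_0(X_t)V_t\big\rangle dt-2\sum_{l\in S}\tanh(Z^l)V_\Delta^l .
\end{equation}
The integral is at most $C\int_0^\Delta\|V_t\|_\infty dt$ in absolute value.

The variable $\zeta:=\tau^{1/2}\int_0^\Delta\langle h_t,d\wt W_t\rangle$ is standard normal under $\wt\P$. By Jensen's inequality and \eqref{density},
\[
\E_\Q\zeta^2\le4\ln\E_\Q e^{\zeta^2/4}\le4\ln\big(\sqrt2\,e^{C\xi}\big)\le C\xi .
\]
Let $\Phi$ be either $1$ or $\tanh Z^l$. Then $|\Phi|\le1$ and $|\partial_h\Phi|\le C$, and both $\Phi e^{\xi H}$ and its derivative are bounded. Differentiating the Cameron--Martin formula gives $\wt\E[\partial_h(\Phi e^{\xi H})]=\tau^{-1/2}\wt\E[\Phi e^{\xi H}\zeta]$, that is,
\[
\xi\,\E_\Q[\Phi\,\partial_hH]=\tau^{-1/2}\E_\Q[\Phi\zeta]-\E_\Q[\partial_h\Phi].
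\]
Since $(\xi\tau)^{-1/2}=\tau$, we conclude that
\begin{equation}\label{ibp}
|\E_\Q[\Phi\,\partial_hH]|\le C(\xi\tau)^{-1/2}+C\xi^{-1}\le C\tau .
\end{equation}

\emph{Step 3: the end of the interval.} Take $\mathcal I=[\Delta-\tau,\Delta]$ and $j=l\in S$. Then $V_t=0$ for $t\le\Delta-\tau$, and $\|V_\Delta-e_l\|_\infty\le C\tau$. By \eqref{dH}, $|\partial_hH+2\tanh Z^l|\le C\tau$. With $\Phi=\tanh Z^l$, inequality \eqref{ibp} gives $\E_\Q\tanh^2Z^l\le C\tau$. The Cauchy--Schwarz inequality yields \eqref{pb}.

\emph{Step 4: the beginning of the interval.} Take $\mathcal I=[0,\tau]$ and any $j$. The derivative $J:=\partial_jX$ with respect to the initial value solves $\dot J_t=-(A+\nabla g_0(X_t))J_t$ with $J_0=e_j$. Both $J$ and $V$ are bounded by $C$ in $\|\cdot\|_\infty$, and both are within $C\tau$ of $e_j$ at time $\tau$. Afterwards they solve the same linear equation. Hence $\|J_t-V_t\|_\infty\le C\tau$ on $[\tau,\Delta]$.

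Formula \eqref{dH} with $J$ in place of $V$ gives $\partial_jH$. Therefore $|\partial_jH-\partial_hH|\le C\tau$. By \eqref{factor}, and by \eqref{ibp} with $\Phi=1$,
\[
a_j:=\big|\xi^{-1}\partial_j\ln Pf(x)-(e^{-\Delta A^\star}\ell)^j\big|=|\E_\Q\partial_jH|\le C\tau .
\]

It remains to sum over $j$. By \eqref{flow},
\[
|\xi^{-1}\partial_j\ln Pf(x)|=\Big|\E_\Q\sum_{l\in S}(\ell^l-2\tanh Z^l)J^l_\Delta\Big|\le C\omega_j(S).
\]
The weighted Gronwall argument for $\dot J=-AJ$ likewise gives $|(e^{-\Delta A^\star}\ell)^j|\le C\omega_j(S)$. Thus
\[
a_j\le C\min\big(\tau,\omega_j(S)\big)\le C\tau^{1/2}\omega_j(S)^{1/2},
\]
and \eqref{pa} follows from \eqref{weights}.
\end{proof}

\subsection{Proof of the running time bound}

\begin{proof}[Proof of Proposition \ref{pr:time}]
There are at most $\lceil\log_2T\rceil$ rounds, and each involves at most $(pT)^C$ cells, probes and candidate parameters. The directions $\ell$ and points satisfying \eqref{ypoint} are obtained from polynomials of bounded degree in $A$ and $A^\star$. Every supremum in a selection rule or in the edge test concerns a step function of boundedly many known coordinates. Every maximum over $\mathcal X$ also involves boundedly many known coordinates. All these steps take $(pT)^C$ operations.

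It remains to compute $P^gF(X_{t_{u-1}})$ for $F\in\{f,f_g\}$. An error of size $C/n$ in each value changes each cell average by at most $C/n$, and this is absorbed by the term $C'\lambda$ in \eqref{reg}.

On $\cT'$, the starting points $x$ satisfy $\|x\|_\infty\le\beta+n$. Run the Euler scheme for the pilot with step $\delta=\Delta/n^2$. Each component of the drift is Lipschitz in at most $2K$ coordinates. Gronwall's lemma, applied to the maximum over coordinates of the expected absolute error, bounds this error by
\[
C\big(\delta^{1/2}+\delta(1+\|x\|_\infty)\big)\le C/n .
\]
The bias for $F$ is then at most $C/n$. Conditionally on the data and the earlier rounds, the average over $n^3$ independent runs is within $1/n$ of its mean with probability at least $1-2e^{-cn}$. A union bound over the $(pT)^C$ required values gives a failure probability of at most $\epsilon$ when $T\ge C\ln(p/\epsilon)$ with $C$ large enough.
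\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) Let $s':=\min(s,d)\ge s/K$ and $\gamma^2:=\ln(d)/(8T)\le1$. To a word $a\in\{1,\dots,d\}^{s'}$ associate the parameter with $\theta_i=\gamma e_{a_i}$ for $i\le s'$ and $\theta_i=0$ otherwise.

A Hamming ball of radius $s'/2$ contains at most $2^{s'}d^{s'/2}$ words. A greedy choice therefore gives at least $d^{s'/4}$ words at mutual distance larger than $s'/2$. Their parameters are at $l_2$ distance at least $\gamma\sqrt{s'}$. By Girsanov's theorem, each path law has Kullback--Leibler divergence at most $s'\gamma^2T/2=s'\ln(d)/16$ from the law under $\theta=0$.

By Fano's inequality \cite{Tsy}, every test between these hypotheses has maximal error probability at least
\[
1-\frac{s'\ln(d)/16+\ln2}{s'\ln(d)/4}\ge\frac14 .
\]
An estimator with error smaller than $\gamma\sqrt{s'}/2$ identifies the word. Since $p=d^2$, the claim follows.

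(ii) Let $\mathsf J$ be the rotation of $\R^2$ by $\pi/2$. Choose $\varpi\in[2\pi,4\pi]$ with $\varpi\Delta\in2\pi\Z$, which is possible because $\Delta\ge1$. Fix a smooth compactly supported function $\chi$ equal to one on $[0,1]$. For $a\ge1$ put
\[
g(x):=\varpi\,\chi(\|x\|_2^2/a^2)\,\mathsf Jx .
\]
Then $\|g\|\le B_0a$ for an absolute constant $B_0$, and we take $a=B/B_0$. Each component of $g$ reaches the value $\varpi$ on the unit circle. The field $g$ is divergence-free and tangent to the circles around the origin, so it preserves the invariant law $N(0,I/2)$.

Let $dV_t=-V_t\,dt+dW_t$ with $V_0=0$, and set
\[
X_t:=O_tV_t,\qquad O_t:=\exp\Big(-\varpi\,\mathsf J\int_0^t\chi(\|V_{t'}\|_2^2/a^2)\,dt'\Big).
\]
Since $\|X_t\|_2=\|V_t\|_2$, the process $X$ solves \eqref{model} with $g_0=g$, driven by the Brownian motion $\int O\,dW$. On the event $\sup_{t\le T}\|V_t\|_2\le a$, we have $O_t=I$ at all observation times, and the two samples coincide.

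The generator of $V$ maps $e^{\|x\|_2^2/2}$ to $(1-\|x\|_2^2/2)e^{\|x\|_2^2/2}\le1$. Optional stopping gives
\[
\P\Big(\sup_{t\le T}\|V_t\|_2>a\Big)\le(1+T)e^{-a^2/2},
\]
which bounds the total variation distance.

(iii) Use the same coupling with $\chi\equiv1$ and $\varpi=2\pi/\Delta$.
\end{proof}

\end{document}
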